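# Ranking Vectors Clustering: The Exact Approximation Threshold for Spearman Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-centroids ranking vectors clustering problem (KRC) asks for $k$ rankings that best represent $n$ given rankings in squared Euclidean distance. Equivalently, it maximizes the average Spearman correlation between observations and their centroids. We determine exactly how well this correlation can be approximated, for every fixed $k\ge 8$. The threshold is an explicit number $\alpha_k\in[\sqrt{k-1},\sqrt k]$, equal to $\sqrt k$ when $k$ is a perfect square. A randomized algorithm attains it in time linear in $n$ and never uses more than eight centroids. Any better ratio is NP-hard, by reduction from Unique Games, even if any fixed number of centroids is allowed. It follows that the cost saved by using $k$ clusters instead of one is NP-hard to approximate within any constant. We also show that rounding an optimal $k$-means clustering has no bounded ratio. The same threshold holds for segmentation over the hypercube with arbitrary linear utilities.

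## 1. Introduction

A *ranking vector* on $m$ options is a permutation of $1,\dots,m$. Fattahi et al. (2025) study the problem KRC of partitioning $n$ ranking vectors into $k$ clusters whose centroids must also be ranking vectors. They prove that KRC is NP-hard and that an optimal centroid orders the options by their mean rank in the cluster, which is Borda's rule. They also show that a $(1+\varepsilon)$-approximate solution of $k$-means clustering (KMC) yields a $(2+2\varepsilon)$-approximation of the KRC cost. Their algorithm starts from this *baseline* and improves it by local search.

We ask how much of the structure in a set of rankings an efficient algorithm can recover. A guarantee on the cost often says nothing about this. With $\sigma=m(m^2-1)/12$, every solution satisfies
$$\text{cost}=2n\sigma\,(1-\rho),\tag{1}$$
where $\rho$ is the average Spearman correlation between the observations and their centroids. A random centroid has expected cost $2n\sigma$, so $\rho$ is the fraction of that cost which the solution saves. A single Borda centroid already has $\rho\ge0$. Hence, whenever the optimal correlation is at most $1/2$, a factor-two guarantee on the cost is met by not clustering at all. We therefore measure algorithms by $\rho$, which has the same optimal solutions.

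### 1.1. Motivating Examples

Both applications proposed by Fattahi et al. (2025) lead to this measure.

**Online platforms.** A platform segments its users so that each sees recommendations closer to their own taste. It first needs to know whether $k$ segments would do noticeably better than one. We show that this question is NP-hard even in a very coarse form.

**Group decision making.** In a divided population, opposing views cancel, and the consensus ranking correlates only weakly with individual opinions. A slate of $k$ proposals can do many times better. We determine what share of its correlation can be secured in polynomial time.

### 1.2. Summary of Main Results

(i) We give an algorithm that uses eight centroids and achieves a $(1-\varepsilon)/\alpha_k$ fraction of the best correlation possible with $k$ centroids. Its running time is $O(nm)+\mathrm{poly}(m,k,1/\varepsilon)$.

(ii) We prove that $\alpha_k$ is optimal. It is NP-hard to tell whether $k$ clusters multiply the correlation of the Borda ranking by nearly $\alpha_k$, or whether $K$ clusters leave it nearly unchanged. Here $K\ge k$ is any constant. Thus, in the worst case, centroids beyond the eighth are of no use to an efficient algorithm.

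(iii) We show that KRC is equivalent, with arbitrarily small loss, to linear segmentation over the hypercube. Results (i) and (ii) hold for that problem too, with polynomial running time in (i).

(iv) We show that the baseline can lose an unbounded factor, even when KMC is solved exactly.

Section 2 discusses earlier work, and Section 3 states the main theorem. Sections 4, 5 and 6 develop the equivalence, the algorithm and the hardness result. Section 7 concludes. Proofs are collected in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The all-ones vector is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and the $\ell_1$ norm is $\|\cdot\|_1$.

## 2. Literature Review

### 2.1. Clustering and Segmentation

Kleinberg et al. (2004) introduced segmentation problems, in which $k$ decisions are chosen and each customer receives the best of them. For binary data, the problem is NP-hard already for $k=2$ (Feige 2014). For fixed $k$, there are approximation schemes for the number of agreements (Alon and Sudakov 1999) and the number of disagreements (Fomin et al. 2018). These control the correlation only up to an additive error. Our measure is the advantage over a random solution, in the sense of Håstad and Venkatesh (2004). Clustering of permutations has also been studied under the Ulam metric (Chakraborty et al. 2023, Bai et al. 2026). We know of no earlier multiplicative guarantee for the correlation in KRC.

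### 2.2. Grothendieck-Type Inequalities and Hardness

The segmentation value of a real matrix appears in quantum information as the $L_k$ norm of Diviánszky et al. (2023). Junge et al. (2017, Proposition 2.3) bound a larger quantity by $\sqrt k$ times the value of Grothendieck's semidefinite program. Combined with Krivine's rounding (Alon and Naor 2006), this implicitly gives a $1.783\sqrt k$-approximation for matrices. For $k=2$, the matrix problem contains Grothendieck's problem, which is Unique Games-hard to approximate below Grothendieck's constant $K_G$ (Raghavendra and Steurer 2009). We are not aware of an earlier hardness factor that grows with $k$.

Raghavendra (2008) relates approximation thresholds to semidefinite integrality gaps in great generality, without evaluating those gaps. Khot and Naor (2013) obtain sharp thresholds for kernel clustering, which has a different, quadratic objective.

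We borrow three tools:

- Clusters are encoded by simplex vectors, as in Frieze and Jerrum (1997).
- The rounding step is the two-bit protocol that Regev and Toner (2009) designed to simulate quantum correlations.
- The reduction follows the long-code method of Khot et al. (2007), with signed weights as in Raghavendra and Steurer (2009). Its analysis uses the invariance principle of Mossel et al. (2010).

Our contributions are the relaxation and the test that meet at $\alpha_k$, and the simulation of arbitrary matrices by rankings.

## 3. KRC: Correlation Formulation and Approximation Threshold

Let $m\ge2$, and let $\mathcal X_m$ be the set of ranking vectors. For $x\in\mathcal X_m$, put $\bar x=x-\frac{m+1}2\mathbf 1$, so that $\|\bar x\|^2=\sigma$.

**Definition 1 (Cost and Correlation).** An instance is a list $x_1,\dots,x_n\in\mathcal X_m$. A solution with at most $k$ clusters consists of centroids $y_1,\dots,y_k\in\mathcal X_m$ and an assignment $\ell:[n]\to[k]$. Its cost and its correlation are
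$$\sum_{i}\|x_i-y_{\ell(i)}\|^2\qquad\text{and}\qquad\frac1{n\sigma}\sum_i\langle\bar x_i,\bar y_{\ell(i)}\rangle .$$
Their optimal values are $\mathrm{cost}_k^*$ and $\rho_k^*$.

Expanding the square gives (1). The value $\rho_1^*$ is the correlation of the Borda ranking and is easy to compute.

**Definition 2 (Threshold).** Let $\alpha_2=5/4$. For $k\ge3$, let $q$ be the integer nearest to $\sqrt k$ among those with the same parity as $k$, and let
$$\alpha_k=\frac{q+\sqrt{(k-1)(k^2-q^2)}}{k}.$$

| $k$ | 2 | 3 | 4 | 8 | 9 | 10 | 16 | 100 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_k$ | 1.25 | 1.667 | 2 | 2.812 | 3 | 3.150 | 4 | 10 |

**Theorem 1 (Approximation Threshold of KRC).** *Let $k\ge2$ and $0<\varepsilon<1/10$.*

*(a) There is a randomized algorithm with running time $O(nm)+\mathrm{poly}(m,k,1/\varepsilon)$ that returns a solution with at most eight clusters. With probability at least $2/3$, its correlation is at least $(1-\varepsilon)\rho_k^*/\alpha_k$.*

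*(b) For fixed $k$, $\varepsilon$ and $K\ge k$, it is NP-hard to distinguish, among instances with $\rho_1^*>0$, between*
$$\rho_k^*\ge(\alpha_k-\varepsilon)\rho_1^*\qquad\text{and}\qquad\rho_K^*\le(1+\varepsilon)\rho_1^*.$$

*In particular, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every fixed $k\ge8$ the infimum of the approximation ratios achievable in randomized polynomial time is exactly $\alpha_k$.*

Part (b) uses the Unique Games Conjecture of Khot (2002), proved in a recent preprint (OpenAI 2026). Remark 2 shows that hardness of order $\sqrt k$ does not depend on that preprint.

The theorem also has a consequence stated purely in terms of cost.

**Corollary 1 (Value of Clustering).** *For every fixed $k\ge2$, it is NP-hard to approximate the saving $\mathrm{cost}_1^*-\mathrm{cost}_k^*$ within any constant factor.*

## 4. KRC and Linear Segmentation: Equivalence and the KMC Baseline

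### 4.1. Equivalence of the Two Problems

**Definition 3 (Linear Segmentation).** For $A\in\mathbb R^{n\times d}$ with rows $a_1,\dots,a_n$, let
$$\mathrm{Seg}_k(A)=\max_{z_1,\dots,z_k\in\{\pm1\}^d}\ \frac1n\sum_i\max_\ell\langle a_i,z_\ell\rangle .$$
The *value* of a partition $I_1,\dots,I_k$ of $[n]$ is $\frac1n\sum_\ell\|\sum_{i\in I_\ell}a_i\|_1$. Parts may be empty.

Optimizing each $z_\ell$ for a fixed partition shows that $\mathrm{Seg}_k(A)$ is the largest value of a partition. The next lemma restates the centroid theorem of Fattahi et al. (2025) in a form that also gives the optimal value.

**Lemma 1 (From Rankings to Matrices).** *For $w\in\mathbb R^m$,*
$$\Gamma(w):=\max_{y\in\mathcal X_m}\langle w,\bar y\rangle=\frac12\sum_{p<p'}|w_p-w_{p'}|,$$
*and any ranking ordered like $w$ attains the maximum. Given a KRC instance, let $A$ have entries $a_{i,(p,p')}=(x_{ip}-x_{ip'})/(2\sigma)$ for $p<p'$. Then the correlation of any partition with its Borda centroids equals its value for $A$. In particular, $\rho_k^*=\mathrm{Seg}_k(A)$.*

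The converse is less immediate, since all ranking vectors have the same set of entries. We store each matrix entry in the mean rank of a large block of options. We then shuffle the ranks within blocks, so that no small set of centroids can exploit anything except the block means.

**Proposition 1 (From Matrices to Rankings).** *Let $A\in[-1,1]^{n\times d}$ be rational, let $K\ge1$, and let $0<\delta<1$. In time polynomial in $K$, $1/\delta$ and the size of $A$, one can construct a KRC instance and a number $\lambda>0$ such that*
$$|\rho_k^*/\lambda-\mathrm{Seg}_k(A)|\le\delta\qquad\text{for all }k\le K.$$

### 4.2. The Baseline Has No Bounded Ratio

KRC rewards an $\ell_1$ norm of the cluster means, while KMC rewards their squared Euclidean norm. Hence KMC can prefer a few large differences of opinion to many small ones that matter more in total.

**Proposition 2 (Unbounded Loss of the Baseline).** *For every $k\ge2$ and $C>0$, there is an instance with $\rho_k^*>0$ on which every optimal KMC partition, with its Borda centroids, has correlation at most $\rho_k^*/C$.*

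## 5. An Optimal Approximation Algorithm with Eight Centroids

### 5.1. The Relaxation

In one column of $A$, the decisions $z_1,\dots,z_k$ form a pattern $b\in\{\pm1\}^k$. We split this pattern into a part common to all clusters and a part that distinguishes them. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, define
$$T(b)=\frac1k\sum_\ell b_\ell,\qquad \phi(b)=\sqrt{\tfrac{k-1}k}\,\bigl(b-T(b)\mathbf 1\bigr),\qquad \xi_\ell=\sqrt{\tfrac k{k-1}}\,\bigl(e_\ell-\tfrac1k\mathbf 1\bigr).$$
Direct calculation gives
$$b_\ell=T(b)+\langle\xi_\ell,\phi(b)\rangle,\qquad\|\xi_\ell\|=1,\qquad\|\phi(b)\|^2=(k-1)\bigl(1-T(b)^2\bigr).\tag{2}$$

The next lemma explains why the upper and lower bounds agree. The algorithm uses its inequality, and the reduction uses its distribution.

**Lemma 2 (Extremal Patterns).** *For every $k\ge2$, there is a distribution $\mu$ on $\{\pm1\}^k$, with rational probabilities and invariant under permutations of coordinates, with the following properties. The numbers*
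$$t=\mathbb E_\mu T(b),\qquad r=\bigl(\mathbb E_\mu\|\phi(b)\|^2\bigr)^{1/2}$$
*are positive, $t+r=\alpha_k$, and*
$$|T(b)|+\frac{\|\phi(b)\|^2}{2r}\le t+\frac r2\qquad\text{for all }b\in\{\pm1\}^k.\tag{3}$$
*Moreover, $\sqrt{k-1}\le\alpha_k\le\sqrt k$.*

Let $c_j=\frac1n\sum_ia_{ij}$. Our relaxation has scalar variables $\theta_j$ and vector variables $u_i,v_j$:
$$\begin{aligned}\max\quad&\sum_j|c_j|\,\theta_j+\frac1n\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\\ \text{s.t.}\quad&\|u_i\|^2=1,\qquad\theta_j\ge0,\qquad\theta_j+\frac{\|v_j\|^2}{2r}\le t+\frac r2 .\end{aligned}\tag{4}$$
It is linear in $\theta$ and in the Gram matrix of the vectors, so it is a semidefinite program.

### 5.2. The Rounding

We use the following result, in which $\operatorname{sgn}$ acts coordinatewise.

**Fact 1 (Regev and Toner 2009, Sections 2.3, 3 and 4).** *The function*
$$h(s)=\frac{12}{\pi^2}\int_{-1}^s\frac{\arccos\bigl(x^2/(3-2x^2)\bigr)}{\sqrt{3-x^2}}\,dx-1$$
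*is an increasing bijection of $[-1,1]$ with two properties.*

*(a) If $u,v$ are unit vectors and $G$ is a matrix with three rows and independent standard normal entries, then $\mathbb E\operatorname{sgn}\langle\operatorname{sgn}(Gu),Gv\rangle=h(\langle u,v\rangle)$.*

*(b) There is a map $u\mapsto u'$ from unit vectors to unit vectors of a Hilbert space such that $\langle u',v'\rangle=h^{-1}(\langle u,v\rangle)$ for all $u,v$.*

> **Algorithm 1 (Eight-Cluster Rounding)**
>
> *Inputs:* a matrix $A$ and the benchmark number of clusters $k$.
>
> 1. Solve (4).
> 2. Form the matrix $\Sigma_{ii'}=h^{-1}(\langle u_i,u_{i'}\rangle)$, which is positive semidefinite by Fact 1(b).
> 3. Draw independent vectors $g^1,g^2,g^3\sim N(0,\Sigma)$.
> 4. Put row $i$ in the cluster $s(i)=\operatorname{sgn}(g_i^1,g_i^2,g_i^3)\in\{\pm1\}^3$.
>
> *Output:* a partition into at most eight clusters.

For KRC, we apply Algorithm 1 to the matrix of Lemma 1 and give each cluster its Borda centroid.

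**Theorem 2 (Guarantee of Algorithm 1).** *For every $A$ and $k\ge2$, the expected value of the partition returned by Algorithm 1 is at least $\mathrm{Seg}_k(A)/\alpha_k$.*

**Remark 1 (Fewer than Eight Centroids).** For $2\le k\le7$, Theorem 1 gives the exact threshold when the algorithm may use eight centroids. If it may use only $k$, we obtain $\alpha_k$ as a lower bound, and this need not be tight. For example, $\mathrm{Seg}_2$ of a matrix with rows $\pm a_i$ is proportional to $\max_{z\in\{\pm1\}^d}\sum_i|\langle a_i,z\rangle|$. This is Grothendieck's problem, whose threshold $K_G$ exceeds $\alpha_2$.

## 6. Matching Hardness of Approximation

A *unique game* $\mathcal G$ is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\Lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\Lambda(v)=\pi_e(\Lambda(u))$. The largest fraction of edges satisfied by a labeling is $\mathrm{val}(\mathcal G)$.

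**Fact 2 (Unique Games Theorem; OpenAI 2026).** *For every fixed $\gamma\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish $\mathrm{val}(\mathcal G)\ge1-\gamma$ from $\mathrm{val}(\mathcal G)\le\gamma$.*

The reduction is built on a linear operator with weights of both signs. The negative weights allow $k$ sign functions that depend on a single label to earn nearly $t+r=\alpha_k$. On functions with no influential label, the operator behaves like an ordinary average, and an average of signs cannot exceed $1$. That bound holds nearly pointwise, so it survives taking the best of any fixed number of functions.

**Theorem 3 (Reduction from Unique Games).** *Fix $K\ge k\ge2$ and $0<\delta<1$. There is a $\gamma>0$ such that, for each fixed $R$, a unique game $\mathcal G$ can be mapped in polynomial time to a rational matrix $A$, with polynomially bounded entries, such that:*

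*(a) $\mathrm{Seg}_1(A)=1$;*

*(b) $\mathrm{Seg}_k(A)\ge t+(1-\delta)\,r\,\mathrm{val}(\mathcal G)$;*

*(c) if $\mathrm{val}(\mathcal G)\le\gamma$, then $\mathrm{Seg}_K(A)\le1+\delta$.*

**Remark 2 (Hardness without Fact 2).** The 2-to-2 Games Theorem, completed by Khot et al. (2023), shows that distinguishing $\mathrm{val}(\mathcal G)\ge\frac12-\gamma$ from $\mathrm{val}(\mathcal G)\le\gamma$ is NP-hard for every small $\gamma$. With this in place of Fact 2, the proof of Theorem 1(b) gives hardness for every ratio below $t+r/2$. This number exceeds $\sqrt{k-1}/2$.

## 7. Conclusion and Future Work

For every fixed $k\ge8$, the correlation in KRC has approximation threshold exactly $\alpha_k$, and eight centroids suffice to attain it. The $k$-means baseline has no comparable guarantee.

The correlations in our hard instances tend to zero as the instances grow. Theorem 1 therefore does not determine the best ratio for the cost itself, which is of most interest when $k$ is part of the input. The thresholds with exactly $k\le7$ centroids are also not determined here. Finally, we have not tested Algorithm 1 numerically. It could replace the baseline as the starting point of the local search of Fattahi et al. (2025), since steps that do not increase the cost preserve its guarantee.

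## Appendix A. Technical Lemmas and Proofs

### A.1. Proof of Lemma 1

For $y\in\mathcal X_m$, we have $\bar y_p=\frac12\sum_{p'\ne p}\operatorname{sgn}(y_p-y_{p'})$. Hence
$$\langle w,\bar y\rangle=\frac12\sum_{p<p'}(w_p-w_{p'})\operatorname{sgn}(y_p-y_{p'})\le\frac12\sum_{p<p'}|w_p-w_{p'}|,$$
with equality when $y$ is ordered like $w$. The best correlation of a partition is therefore
$$\frac1{n\sigma}\sum_\ell\Gamma\Bigl(\sum_{i\in I_\ell}\bar x_i\Bigr)=\frac1n\sum_\ell\Bigl\|\sum_{i\in I_\ell}a_i\Bigr\|_1,$$
and Borda centroids attain it. ∎

### A.2. Proof of Proposition 1

Let $B\ge2d$ be even, let $L$ be prime, and set $m=BL$. Divide the options into $B$ blocks, each indexed by $\mathbb Z_L$. We will use $m^3/16\le\sigma\le m^3/12$. For $a\in\mathbb R^d$, put
$$\tilde a=(a_1,-a_1,\dots,a_d,-a_d,0,\dots,0)\in\mathbb R^B,$$
and let $w(a)\in\mathbb R^m$ equal $\frac L2\tilde a_j$ throughout block $j$. The map $a\mapsto w(a)$ is linear.

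**Step 1: One ranking for each row.** Fix a row $a$ of $A$. The centered ranks are $\pm\frac12,\pm\frac32,\dots,\pm\frac{m-1}2$. For each $g\in[B/2]$, give block $2g-1$ the numbers $(g-1)L+s-\frac12$ for $s\in[L]$, with signs to be chosen. Give block $2g$ their negatives. Every choice of signs produces a centered ranking vector.

Start with all signs in block $2g-1$ negative, and flip them one at a time. The block mean moves from at most $-L/2$ to at least $L/2$, in steps smaller than $m/L=B$. At some point it is within $B/2$ of $\frac L2\tilde a_{2g-1}$, and we keep those signs. The resulting ranking $x$ satisfies
$$\bar x=w(a)+o+f,$$
where $f$ sums to zero on each block, and $o$ is constant on blocks with entries at most $B/2$ in absolute value. Thus $\|o\|\le\frac B2\sqrt m\le2\sqrt\sigma/L$. Also $\|f\|\le\sqrt\sigma$, because $f$ is an orthogonal projection of $\bar x$.

**Step 2: Shuffling.** For each of the $L(L-1)$ affine permutations $\pi$ of $\mathbb Z_L$, let $x^\pi$ be obtained by applying $\pi$ inside every block. The KRC instance consists of all $x^\pi$, for all rows of $A$.

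A random $\pi$ sends two distinct positions to a uniformly random pair of distinct positions. So, for the restrictions $f_j,y_j$ of $f$ and of any $y\in\mathbb R^m$ to block $j$,
$$\mathbb E_\pi\langle f_j^\pi,y_j\rangle^2=\frac{\|f_j\|^2}{L-1}\Bigl(\|y_j\|^2-\frac{\langle y_j,\mathbf 1\rangle^2}L\Bigr)\le\frac{\|f_j\|^2\|y_j\|^2}{L-1}.$$
Sum over blocks using the Minkowski and Cauchy–Schwarz inequalities. The residual $\Delta=\bar x^\pi-w(a)$ then satisfies
$$\bigl(\mathbb E_\pi\langle\Delta,y\rangle^2\bigr)^{1/2}\le\Bigl(\frac2L+\frac1{\sqrt{L-1}}\Bigr)\sqrt\sigma\,\|y\|\le3\sqrt{\sigma/L}\,\|y\|.\tag{5}$$
Bounding a maximum by the root of a sum of squares, we get for any $k$ centroids
$$\frac1\sigma\,\mathbb E_\pi\max_\ell|\langle\Delta,\bar y_\ell\rangle|\le3\sqrt{k/L}.\tag{6}$$

**Step 3: The block means.** Lemma 1 gives $\Gamma(w(a))=\frac{L^3}4\sum_{j<j'}|\tilde a_j-\tilde a_{j'}|$. The pairs involving one of the last $B-2d$ coordinates contribute $2(B-2d)\|a\|_1$ to this sum. The whole sum is at most $2B\|a\|_1$. With $\lambda=BL^3/(2\sigma)\ge6/B^2$, it follows that
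$$\Bigl(1-\frac{2d}B\Bigr)\lambda\|a\|_1\le\frac{\Gamma(w(a))}\sigma\le\lambda\|a\|_1\qquad\text{for all }a\in\mathbb R^d.\tag{7}$$
By (6), $\rho_k^*$ is within $3\sqrt{k/L}$ of
$$\max_{y_1,\dots,y_k}\frac1{n\sigma}\sum_i\max_\ell\langle w(a_i),\bar y_\ell\rangle=\max_{I_1,\dots,I_k}\frac1{n\sigma}\sum_\ell\Gamma\Bigl(w\Bigl(\sum_{i\in I_\ell}a_i\Bigr)\Bigr).$$
Together with (7), this yields
$$\Bigl|\frac{\rho_k^*}\lambda-\mathrm{Seg}_k(A)\Bigr|\le\frac{2d}B\,\mathrm{Seg}_k(A)+\frac{B^2}2\sqrt{k/L}.\tag{8}$$
Since $\mathrm{Seg}_k(A)\le d$, it suffices to take the least even $B\ge4d^2/\delta$ and the least prime $L\ge KB^4/\delta^2$. Both are polynomially bounded. ∎

### A.3. Proof of Proposition 2

Take an integer $Z\ge\max(k,4C)$. Let $A$ have $d=k+Z^4$ columns and the $2k$ rows
$$a=(e_j,\ sZ^{-3}\mathbf 1),\qquad j\in[k],\ s\in\{\pm1\}.$$
The second part of each row has $\ell_1$ norm $Z$ and squared Euclidean norm $Z^{-2}$. Splitting the rows by $s$ shows that $\mathrm{Seg}_k(A)\ge Z+1$. Apply the construction of Section A.2 with $B=4d$, and let $L\to\infty$. By (8),
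$$\rho_k^*/\lambda\ge(Z+1)/2-o(1).$$

Fix a partition of the observations into at most $k$ clusters. Draw a uniformly random observation $x$. Let $J$ be its cluster, and let $a$, $j$, $s$ describe its row. The KMC cost per observation is $\sigma-\mathbb E\|\mathbb E[\bar x\mid J]\|^2$.

By (5) and Cauchy–Schwarz, $\|\mathbb E[\Delta\,1_{J=\ell}]\|^2\le9\Pr(J=\ell)\,\sigma/L$. Therefore $\mathbb E\|\mathbb E[\Delta\mid J]\|^2\le9k\sigma/L$. Also $\|w(a)\|^2=(\lambda\sigma/B)\|a\|^2$, and $\lambda/B\ge6/B^3$ does not tend to zero. Hence an optimal KMC partition maximizes $\mathbb E\|\mathbb E[a\mid J]\|^2$ up to $o(1)$. Splitting by $j$ gives this quantity the value $1$. So an optimal partition satisfies
$$\beta:=1-\mathbb E\sum_{j'}\Pr(j=j'\mid J)^2\le Z^{-2}+o(1).$$

Label each cluster by its most frequent value of $j$. The label differs from $j$ with probability at most $\beta$, which is below $1/k$ for large $L$. So every label is used exactly once, and we may number the clusters so that $\Pr(J\ne j)\le\beta$. Since $s$ has mean zero and is independent of $j$,
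$$\mathbb E\bigl|\mathbb E[s\mid J]\bigr|=\sum_\ell\bigl|\mathbb E[s(1_{J=\ell}-1_{j=\ell})]\bigr|\le2\beta.$$
Thus $\mathbb E\|\mathbb E[a\mid J]\|_1\le1+2\beta Z\le2+o(1)$. By (6) and (7), the correlation of this partition is at most $\lambda(2+o(1))$ for any centroids. For large $L$, this is at most $4\rho_k^*/Z\le\rho_k^*/C$. ∎

### A.4. Proof of Lemma 2

For $k=2$, give probability $3/4$ to $(1,1)$, and $1/8$ to each of $(1,-1)$ and $(-1,1)$. Then $t=3/4$ and $r=1/2$, and both sides of (3) equal $1$ for every $b$. The bounds on $\alpha_2$ are clear.

Let $k\ge3$. An integer square root of $k$ has the parity of $k$, so $|q-\sqrt k|<1$. Therefore $q\ge1$, $(q-1)^2\le k-1$ and $(q+1)^2\ge k+1$. We also have $q^2\le2k-1$. For $k=3,4$, this holds because $q=1,2$. For $k\ge5$, it follows from $q^2\le k+2\sqrt{k-1}$. Combining these inequalities,
$$(q-1)^2(k-1)\le(k-1)^2\le k^2-q^2\le k^2-1\le(q+1)^2(k-1).\tag{9}$$

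Let $\mu$ be uniform on the patterns with $\sum_\ell b_\ell=q$. Then $t=q/k$ and $r=\sqrt{(k-1)(k^2-q^2)}/k$ are positive and sum to $\alpha_k$. Dividing (9) by $k^2(k-1)$ and taking square roots gives
$$\Bigl|t-\frac r{k-1}\Bigr|\le\frac1k.$$
By (2), the left side of (3) equals $F(|T(b)|)$, where $F(s)=s+(k-1)(1-s^2)/(2r)$. This is a concave parabola with vertex at $r/(k-1)$. All values $|T(b)|$ lie on the grid $t+\frac2k\mathbb Z$, and $t$ is a grid point nearest to the vertex. Hence $F(|T(b)|)\le F(t)=t+r/2$, which is (3).

Cauchy–Schwarz gives $\alpha_k=t+\sqrt{k-1}\sqrt{1-t^2}\le\sqrt k$. For the lower bound, note that
$$s\le\frac{s^2}{2r}+\frac r2\qquad\text{for all real }s.\tag{10}$$
With (3), this gives $\alpha_k\ge|T(b)|+\|\phi(b)\|$ for all $b$. Choosing $b$ with $T=T(b)\in\{0,1/k\}$ yields $\alpha_k\ge T+\sqrt{k-1}\,(1-T^2)\ge\sqrt{k-1}$. ∎

### A.5. Proof of Theorem 2

Let $\mathrm{SDP}$ be the optimal value of (4).

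**Step 1: $\mathrm{SDP}\ge\mathrm{Seg}_k(A)$.** Take optimal $z_1,\dots,z_k$ and an optimal assignment $\ell(i)$. Let $b^j=(z_{1j},\dots,z_{kj})$, and set
$$u_i=\xi_{\ell(i)},\qquad v_j=\phi(b^j),\qquad\theta_j=|T(b^j)|.$$
This point is feasible by (3). By (2), its objective value is at least
$$\frac1n\sum_{i,j}a_{ij}\bigl(T(b^j)+\langle\xi_{\ell(i)},\phi(b^j)\rangle\bigr)=\frac1n\sum_i\langle a_i,z_{\ell(i)}\rangle=\mathrm{Seg}_k(A).$$

**Step 2: Rounding.** Now let $(\theta,u,v)$ be optimal for (4). Its constraints and (10) give
$$\theta_j+\|v_j\|\le t+r=\alpha_k.\tag{11}$$
Write $v_j=\|v_j\|\hat v_j$ with $\hat v_j$ a unit vector. Apply Fact 1(b) to obtain $u_i'$ and $\hat v_j'$, and let $G$ be a three-row Gaussian matrix acting on their finite-dimensional span. The labels $\operatorname{sgn}(Gu_i')$ have the same joint distribution as the labels $s(i)$ of Algorithm 1, so we may identify them.

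For each cluster $s\in\{\pm1\}^3$, define $z_s\in\mathbb R^d$ by
$$z_{sj}=\frac{\theta_j\operatorname{sgn}(c_j)+\|v_j\|\operatorname{sgn}\langle s,G\hat v_j'\rangle}{\alpha_k}.$$
By (11), $z_s\in[-1,1]^d$. The value of the partition is therefore at least $\frac1n\sum_i\langle a_i,z_{s(i)}\rangle$. By Fact 1,
$$\mathbb E\,z_{s(i)j}=\frac{\theta_j\operatorname{sgn}(c_j)+\langle u_i,v_j\rangle}{\alpha_k}.$$
Multiplying by $a_{ij}/n$ and summing shows that the expected value is at least $\mathrm{SDP}/\alpha_k$. ∎

### A.6. Proof of Theorem 3

We first define the operator and prove a lemma about it. Let $\mu,t,r$ be as in Lemma 2. Let $\Omega$ be the support of $\mu$, and put $M=|\Omega|-1$.

Consider $\xi_\ell$ for uniform $\ell\in[k]$, and $\phi(b)$ for $b\sim\mu$. Both random vectors lie in $H=\mathbf 1^\perp$ and have permutation-invariant distributions. Hence each has mean zero and covariance proportional to the identity on $H$. The same invariance gives $\mathbb E_\mu[T(b)\phi(b)]=0$.

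Fix an orthonormal basis of $H$. In this basis, let $\chi_1(\ell),\dots,\chi_{k-1}(\ell)$ be the coordinates of $\sqrt{k-1}\,\xi_\ell$, and let $\zeta_1(b),\dots,\zeta_{k-1}(b)$ be those of $\sqrt{k-1}\,\phi(b)/r$. Each family has mean zero and identity covariance. Put $\chi_0=\zeta_0=1$, and complete the second family to an orthonormal basis $\zeta_0,\dots,\zeta_M$ of $L^2(\mu)$.

Choose $\eta\in(1-\delta,1)$ with $\eta/r$ rational, and define the rational kernel
$$\kappa(\ell,b)=1+\eta\sum_{s=1}^{k-1}\chi_s(\ell)\zeta_s(b)=1+\frac{\eta(k-1)}r\bigl(b_\ell-T(b)\bigr).$$
Let $\mathbf b=(b^1,\dots,b^R)\sim\mu^{\otimes R}$. For $g:\Omega^R\to\mathbb R$ and $\omega\in[k]^R$, set
$$(Pg)(\omega)=\mathbb E_{\mathbf b}\Bigl[g(\mathbf b)\prod_{p=1}^R\kappa(\omega_p,b^p)\Bigr].$$
Expand $g=\sum_\beta\hat g(\beta)\prod_p\zeta_{\beta_p}(b^p)$ over $\beta\in\{0,\dots,M\}^R$, and let $|\beta|$ count the nonzero entries of $\beta$. Orthonormality gives
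$$(Pg)(\omega)=\sum_{\beta\in\{0,\dots,k-1\}^R}\eta^{|\beta|}\hat g(\beta)\prod_p\chi_{\beta_p}(\omega_p).\tag{12}$$
For uniform $\omega$, it follows that
$$\mathbb E\,Pg=\mathbb E\,g,\qquad\mathbb E(Pg)^2\le\mathbb E\,g^2.\tag{13}$$

Define the low-degree influences
$$\mathrm{Inf}_p^{D}(g)=\sum_{|\beta|\le D,\ \beta_p\ne0}\hat g(\beta)^2 .$$
They are convex in $g$. If $|g|\le1$, each is at most $1$ and their sum over $p$ is at most $D$.

The following form of the invariance principle results from comparing each side with Gaussian variables.

**Fact 3 (Mossel et al. 2010, Theorem 3.18).** *Let $X$ and $X'$ be finitely supported random vectors in $\mathbb R^M$ with mean zero and identity covariance. Let $D\ge1$, and let $\psi:\mathbb R\to\mathbb R$ be smooth with bounded third derivative. There is a constant $C$, independent of $R$, with the following property. Let*
$$Q(x^1,\dots,x^R)=\sum_{|\beta|\le D}c_\beta\prod_px^p_{\beta_p},\qquad x_0^p=1,$$
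*satisfy $\sum_\beta c_\beta^2\le1$ and $\sum_{\beta:\beta_p\ne0}c_\beta^2\le\tau$ for all $p$. Then $|\mathbb E\psi(Q(X))-\mathbb E\psi(Q(X'))|\le C\sqrt\tau$, where $Q(X)$ denotes $Q$ evaluated at $R$ independent copies of $X$.*

**Lemma 3 (Approximate Boundedness).** *For every $\nu>0$, there are $D\ge1$ and $\tau>0$, independent of $R$, such that the following holds. If $g:\Omega^R\to[-1,1]$ has $\mathrm{Inf}_p^D(g)\le\tau$ for all $p$, then $\mathbb E(Pg-1)_+\le\nu$.*

*Proof.* Let $\psi(s)=\frac\nu4\ln\bigl(1+e^{4(s-1)/\nu}\bigr)$. This function is convex and $1$-Lipschitz, has bounded third derivative, and satisfies
$$(s-1)_+\le\psi(s)\le(s-1)_++\nu/4.$$
Choose $D$ with $\eta^D\le\nu/4$. Let $Q$ have coefficients $c_\beta=\eta^{|\beta|}\hat g(\beta)$ for $|\beta|\le D$. Let $X=(\zeta_1(b),\dots,\zeta_M(b))$. Let $X'$ consist of $\chi_1(\ell),\dots,\chi_{k-1}(\ell)$, followed by $M-k+1$ independent uniform signs.

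The function $\sum_\beta\eta^{|\beta|}\hat g(\beta)\prod_p\zeta_{\beta_p}(b^p)$ is the expectation of $g$ after each $b^p$ is resampled independently with probability $1-\eta$. It therefore takes values in $[-1,1]$. Its $L^2$ distance from $Q(X)$ is at most $\eta^D$, so
$$\mathbb E\psi(Q(X))\le\nu/4+\eta^D\le\nu/2.$$

Averaging $Q(X')$ over the added signs leaves the terms of (12) with $|\beta|\le D$. Their sum is within $\eta^D$ of $Pg$ in $L^2$. By Jensen's inequality and Fact 3,
$$\mathbb E(Pg-1)_+\le\eta^D+\mathbb E\psi(Q(X'))\le3\nu/4+C\sqrt\tau.$$
Choose $\tau$ so that $C\sqrt\tau\le\nu/4$. ∎

**The matrix.** Discard isolated vertices of $\mathcal G$. Below, $e=(u,v)$ is a uniformly random edge, and $\omega\in[k]^R$ is uniform and independent of $e$.

The columns of $A$ are indexed by $V\times\Omega^R$. A sign vector $z$ is thus a family of functions $g_v:\Omega^R\to\{\pm1\}$. Let $\mathbf b^e$ be the rearrangement of $\mathbf b$ that has $b^p$ in position $\pi_e(p)$, and define
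$$f_u(\mathbf b)=\mathbb E\bigl[g_v(\mathbf b^e)\mid u\bigr]\in[-1,1].$$
The rows are indexed by $U\times[k]^R$. Row $(u,\omega)$ is the coefficient vector of the linear form
$$z\longmapsto|U|\Pr(u)\,(Pf_u)(\omega).$$
For fixed $R$, this matrix is rational, can be computed in polynomial time, and has entries of size $O(|U|)$.

Given sign vectors $z_1,\dots,z_K$, write $g_v^\ell$ and $f_u^\ell$ for the corresponding functions. Their segmentation objective is
$$\mathbb E_{u,\omega}\max_\ell\,(Pf_u^\ell)(\omega).\tag{14}$$

**Part (a).** By (13), the objective of a single sign vector is $\mathbb E_{e,\mathbf b}\,g_v(\mathbf b)$. Its maximum is $1$.

**Part (b).** Let $\Lambda$ be an optimal labeling. For $\ell\in[k]$, let $g_v^\ell(\mathbf b)=b_\ell^{\Lambda(v)}$. Then $g_v^\ell(\mathbf b^e)=b_\ell^p$, where $p=\pi_e^{-1}(\Lambda(v))$. By (2) and the moment identities above, $P$ maps this function of $\mathbf b$ to
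$$t+\frac{\eta(k-1)}r\,\mathbb E_\mu\Bigl[\bigl(T(b)+\langle\xi_\ell,\phi(b)\rangle\bigr)\langle\xi_{\omega_p},\phi(b)\rangle\Bigr]=t+\eta r\langle\xi_\ell,\xi_{\omega_p}\rangle .$$
Assign row $(u,\omega)$ to cluster $\ell=\omega_{\Lambda(u)}$. If $e$ is satisfied, then $p=\Lambda(u)$ and the last inner product is $1$. Otherwise, $\omega_p$ is independent of $\ell$ and the inner product has mean zero. Averaging over $e$ and $\omega$ gives $\mathrm{Seg}_k(A)\ge t+\eta r\,\mathrm{val}(\mathcal G)$.

**Part (c).** Take $D$ and $\tau$ from Lemma 3 with $\nu=\delta/(2K)$. Suppose that (14) exceeds $1+\delta$ for some $z_1,\dots,z_K$. Call $u$ *influential* if $\mathrm{Inf}_p^D(f_u^\ell)>\tau$ for some $p$ and $\ell$. If $u$ is not influential, then
$$\mathbb E_\omega\max_\ell Pf_u^\ell\le1+\sum_\ell\mathbb E_\omega(Pf_u^\ell-1)_+\le1+\delta/2.$$
For every $u$, (13) gives
$$\mathbb E_\omega\max_\ell Pf_u^\ell\le\Bigl(\sum_\ell\mathbb E_\omega(Pf_u^\ell)^2\Bigr)^{1/2}\le\sqrt K.$$
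Hence $u$ is influential with probability greater than $\delta/(2\sqrt K)$.

For each influential $u$, fix a witnessing pair $(p,\ell)$ and give $u$ the label $p$. Convexity of influences gives
$$\mathbb E\bigl[\mathrm{Inf}^D_{\pi_e(p)}(g_v^\ell)\mid u\bigr]>\tau.$$
So, for at least a $\tau/2$ fraction of the edges at $u$, the label $\pi_e(p)$ belongs to
$$\mathcal L_v=\{p':\ \mathrm{Inf}_{p'}^D(g_v^{\ell'})\ge\tau/2\text{ for some }\ell'\in[K]\}.$$
This set has at most $2KD/\tau$ elements. Label each $v$ uniformly at random from $\mathcal L_v$ when it is nonempty, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges exceeds
$$\gamma:=\frac\delta{2\sqrt K}\cdot\frac\tau2\cdot\frac\tau{2KD}.$$
Thus $\mathrm{val}(\mathcal G)>\gamma$. Since $\gamma$ does not depend on $R$, this proves (c). ∎

### A.7. Proof of Theorem 1

**Part (a).** For any $x\in\mathcal X_m$ and uniformly random $y\in\mathcal X_m$, the correlation $\langle\bar x,\bar y\rangle/\sigma$ lies in $[-1,1]$ and has second moment $1/(m-1)$. Its expected absolute value is therefore at least $1/(m-1)$. Using $y$ and its reversal as centroids shows that $\rho_k^*\ge1/m$.

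Set $\gamma=\varepsilon/(4m\sqrt k)$, and sample $O(\gamma^{-2}km\log m)$ observations independently. Apply Hoeffding's inequality and a union bound over all tuples of $\max(k,8)$ centroids. With probability at least $5/6$, every tuple has the same correlation on the sample as on the full data, up to $\gamma$. Here each observation is assigned to its nearest centroid.

Run Algorithm 1 on the sample. By Lemma 1 and Theorem 2, the resulting sample correlation lies in $[0,1]$ and has mean at least $\rho_k^*/\alpha_k-\gamma$.

It suffices to solve (4), evaluate $h^{-1}$ and sample the Gaussian vectors to inverse-polynomial accuracy. Indeed, the matrix square root is $\frac12$-Hölder continuous on positive semidefinite matrices, and each $g_i^1,g_i^2,g_i^3$ is standard normal. Small errors therefore rarely change any sign. We choose the accuracy so that the mean drops by at most $\gamma$.

A random variable in $[0,1]$ is at least its mean minus $\gamma$ with probability at least $\gamma$. So, with probability at least $5/6$, the best of $O(1/\gamma)$ roundings has sample correlation at least $\rho_k^*/\alpha_k-3\gamma$. Assign all $n$ observations to the nearest of its centroids, in time $O(nm)$. The final correlation is at least
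$$\rho_k^*/\alpha_k-4\gamma\ge(1-\varepsilon)\rho_k^*/\alpha_k.$$

For a general matrix, $\mathrm{Seg}_k(A)$ lies between $\max|a_{ij}|/n$ and $d\max|a_{ij}|$. The same argument, without sampling, then gives the same ratio in polynomial time.

**Part (b).** Fix a small $\delta>0$. Take $\gamma$ from Theorem 3, decreased if necessary so that $\gamma\le\delta$. Take $R$ from Fact 2, and map the game to the matrix $A$ of Theorem 3.

Let $W\ge1$ be a polynomial bound on the absolute values of the entries of $A$. Apply Proposition 1 to $A/W$ with tolerance $\delta/W$, and let $\lambda'=\lambda/W$. Then
$$|\rho_j^*/\lambda'-\mathrm{Seg}_j(A)|\le\delta\qquad\text{for all }j\le K.$$
In particular, $\rho_1^*/\lambda'\in[1-\delta,1+\delta]$. The two cases of Fact 2 give, respectively,
$$\frac{\rho_k^*}{\rho_1^*}\ge\frac{t+(1-\delta)^2r-\delta}{1+\delta}\qquad\text{and}\qquad\frac{\rho_K^*}{\rho_1^*}\le\frac{1+2\delta}{1-\delta}.$$
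As $\delta\to0$, these bounds tend to $\alpha_k$ and $1$. This proves (b).

Finally, suppose an algorithm uses at most $K$ centroids and achieves correlation $\rho_k^*/\alpha$ for some $\alpha<\alpha_k$. Choose $\varepsilon$ with $(\alpha_k-\varepsilon)/\alpha>1+\varepsilon$. Comparing the correlation of its output with $(1+\varepsilon)\rho_1^*$ distinguishes the two cases of (b). For $k\ge8$, the output in (a) is a feasible KRC solution, so the threshold is exactly $\alpha_k$. ∎

### A.8. Proof of Corollary 1

Apply Theorem 1(b) with $K=k$. By (1),
$$\frac{\mathrm{cost}_1^*-\mathrm{cost}_k^*}{2n\sigma\rho_1^*}=\frac{\rho_k^*}{\rho_1^*}-1,$$
and the denominator on the left is computable in polynomial time. The right side is at least $\alpha_k-1-\varepsilon\ge\frac14-\varepsilon$ in the first case, and at most $\varepsilon$ in the second. The ratio of these bounds exceeds any given constant when $\varepsilon$ is small enough. ∎
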